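# LIMITS OF EXACT DENSITY ESTIMATION IN BASES OF ALGEBRAIC POLYNOMIALS: A CRITICAL SMOOTHNESS AND THE ARCSINE LAW

Claude

*Autonomous unpublished manuscript*

Rudzkis and Radavičius gave the exact local minimax risk for bounded densities whose smoothness is measured by Jacobi polynomials, and attained it by an adaptive projective-type estimator. We show that neither result extends to all bases of orthogonal polynomials. We consider classes with approximation error of order $k^{-s}$, and for every $s_0>0$ we exhibit a singular doubling measure with three regimes. For $s>s_0$ their formula holds. At $s=s_0$ a different exact constant appears. It depends on the upper bound for the density and, through Lévy's arcsine law, on how fast the neighbourhood contracts. For $s<s_0$ the risk is smaller by a power of the sample size. We find its exact order and show that projective-type estimators with monotone weights, nonrandom or fitted on a separate subsample, miss it. The proofs rest on a theorem for the same classes and an arbitrary doubling measure, which gives the order of the risk and, under a separation condition, its asymptotics on the classical scale.

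*Key words and phrases:* locally minimax estimation, adaptive estimation, orthogonal polynomials, doubling measures, arcsine law, mean-square losses.

## 1. Introduction

In exact minimax results for orthogonal series the basis usually enters through one number, the limiting variance of the empirical Fourier coefficients. For Jacobi polynomials this number is the integral of the density against the equilibrium measure, whatever the Jacobi exponents. One might therefore expect a single formula for all polynomial bases on an interval. This paper shows where that expectation fails and what replaces it.

Let $X_1,\dots,X_N$ be independent observations with density $f$ with respect to a known probability measure $\mu$ on $[-1,1]$. We substitute $x=\cos t$ and regard functions and measures as defined on $[0,\pi]$. The equilibrium measure becomes $\nu(dt)=dt/\pi$. Write $\|\cdot\|$ for the norm of $L_2(\mu)$ and $u_0=1,u_1,\dots$ for the orthonormal polynomials. Let $\mathcal P_n$ be the space of polynomials in $x$ of degree less than $n$, let $P_n$ be the orthogonal projector onto it, and put $K_n=\sum_{j<n}u_j^2$. For a set $W$ of densities,
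$$\delta(\hat f,W)=\sup_{f\in W}\mathbf E\|\hat f-f\|^2,\qquad \delta(W)=\inf_{\hat f}\delta(\hat f,W).$$

We use the neighbourhoods of Rudzkis and Radavičius [16], always on the power scale $b_k=Qk^{-2s}$ with $Q,s>0$. For a fixed $C_1>1$,
$$W_b=\Big\{f:\ 0\le f\le C_1,\ \int f\,d\mu=1,\ \|f-P_kf\|^2\le b_k\ \text{ for all }k\ge1\Big\},$$
$$W_{g,b}=\{f\in W_b:\ \|f-g\|^2\le\varepsilon_N\}.$$
The centre $g$ belongs to $W_b^\circ$. This means that $1+\lambda(g-1)\in W_b$ for some $\lambda>1$ and that $P_kg\to g$ uniformly. With $M=\max\{k:b_k\ge k/N\}\sim(QN)^{1/(2s+1)}$, the radius satisfies $\varepsilon_N\to0$ and $M/N=o(\varepsilon_N)$. These assumptions on $b$, $g$ and $\varepsilon_N$ are in force throughout.

**Definition 1.** An estimator $f^*$ is *adaptive* on a family of neighbourhoods if $\delta(f^*,W)\sim\delta(W)$ for every member $W$.

**Definition 2.** The measure $\mu$ is *doubling* if $\mu[t-2r,t+2r]\le C\mu[t-r,t+r]$ for all $t\in[0,\pi]$ and $r>0$.

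Put $a_g=\int g\,d\nu$, $\sigma(y)=2sy^{-2s-1}$ and
$$\Delta(a)=\frac MN\int_0^\infty\frac{a\sigma(y)}{a+\sigma(y)}\,dy=\frac{\pi(2s)^{1/(2s+1)}}{(2s+1)\sin\frac{\pi}{2s+1}}\;a^{2s/(2s+1)}\,\frac MN .$$
For Jacobi measures and $s$ above a threshold determined by the exponents, Theorem 1 of [16], which builds on [14], reads
$$\delta(W_{g,b})\sim\Delta(a_g).\tag{1}$$
Theorem 2 of [16] gives one estimator with risk at most $(1+o(1))\Delta(a_g)$ for all $s$, $Q$ and $g$. Theorem 3 there extends both statements to bases satisfying conditions (U0)–(U2) and (18) of that paper. For polynomial bases, (U0) and (U2) hold automatically. Condition (U1) asks that $u_k^2\,d\mu$ have a limit absolutely continuous with respect to $\mu$. Condition (18) implies that $K_M/N\to0$ uniformly.

Exact constants for mean-square losses go back to Pinsker [13] and, for densities, to Efromovich and Pinsker [5]. Weighted losses in regular bases are treated in [15]. Efromovich [3], [4] reached every positive Sobolev smoothness in the Fourier setting. Norets and Petterson [11] recently found Hellinger minimax rates for bounded Legendre and Chebyshev classes of every positive smoothness. On doubling metric spaces, Cleanthous et al. [2] obtained upper bounds in a setting governed by the homogeneous dimension. It is also known that regions with few observations can change a minimax rate [7], [12]. There the unknown density is small, whereas here the scarcity is caused by $\mu$. We know of no earlier exact constant for polynomial approximation classes over a singular measure.

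Section 2 states the results and Section 3 proves them.

**General notation.** Positive constants $C$ and $c$ may depend on $\mu,s,Q,C_1,g$. Dependence on an auxiliary parameter is shown by a subscript. The symbols $O$, $o$, $\asymp$ are used with auxiliary parameters fixed and are uniform in $f$. We put $\mu_n(t)=\mu[t-1/n,t+1/n]$ and $w_n=n\mu_n$. The indicator of a set $E$ is $\mathbf I_E$. Derivatives and Lipschitz constants refer to the variable $t$.

## 2. Main results

Fix $\rho\in(\frac13,\frac12)$. Divide $[0,\pi]$ into three equal intervals, give them the fractions $\rho,\,1-2\rho,\,\rho$ of the mass, and repeat inside each of them. The limit $\mu^{(\rho)}$ is a classical singular measure with full support. Adjacent intervals of one generation have mass ratio at most $\rho/(1-2\rho)$, so it is doubling. Define
$$\ell(z)=\log_3\big(2\rho^z+(1-2\rho)^z\big),\qquad 2s_0+1=-\ell'(0)=-\tfrac13\log_3\big(\rho^2(1-2\rho)\big).$$
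As $\rho$ varies, $s_0$ takes every positive value. Our main result is the following.

**Theorem 1.** *Let $\mu=\mu^{(\rho)}$.*

(i) *If $s>s_0$, then $\delta(W_{g,b})\sim\Delta(a_g)$.*

(ii) *If $s=s_0$ and $\ln\varepsilon_N/\ln(M/N)\to\theta\in[0,1]$, then*
$$\delta(W_{g,b})\sim\Delta\Big(\frac{a_g\arcsin\sqrt\theta+C_1\arccos\sqrt\theta}{\pi}\Big).\tag{2}$$

(iii) *If $s<s_0$, the equation $2s+\ell(z)+(1-z)\ell'(z)=0$ has a unique root $z\in(0,1)$, and*
$$\delta(W_{g,b})\asymp\big(N^{1-z}\sqrt{\ln N}\big)^{-2s/(2s+\ell(z))},\qquad \frac{2s(1-z)}{2s+\ell(z)}>\frac{2s}{2s+1}.$$

**Remark 1.** At $s=s_0$ either inequality contained in (1) can fail. For $\theta=1$ the argument of $\Delta$ in (2) is $a_g/2$. For $\theta=0$ it is $C_1/2$, so if $C_1>2a_g$, no estimator satisfies the bound of [16, Theorem 2].

Part (i), on the other hand, shows that (U1) and (18) of [16] are not necessary for (1). By Lemma 3 below, (U1) fails for $\mu^{(\rho)}$. By Lemma 1, (18) fails whenever $2s+1\le-\log_3(1-2\rho)$, and this bound exceeds $2s_0+1$.

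Adaptation remains possible, but with a different estimator. By a *projective-type estimator* we mean $u_0+\sum_{j\ge1}\omega_j\hat c_ju_j$, where $1\ge\omega_1\ge\omega_2\ge\dots\ge0$ and the $\hat c_j$ are empirical Fourier coefficients of a subsample. The weights and the indices of the subsample may be random, provided that conditionally on them the subsample is still i.i.d. with density $f$. This covers the construction of [16], with any statistic of its first subsample as the estimate of $a_g$.

**Theorem 2.** *Let $\mu=\mu^{(\rho)}$.*

(i) *There is an estimator $f^*$, depending only on $\mu$ and $C_1$, which is adaptive on all the neighbourhoods of Theorem 1(i), (ii) and has the minimax order on those of Theorem 1(iii).*

(ii) *Every projective-type estimator satisfies $\delta(\hat f,W_{g,b})\ge cN^{-2s/(2s+1)}$ for large $N$. For $s<s_0$ it therefore loses a power of $N$.*

**Construction of the adaptive estimator.** Compute the $\hat c_j$ from the first $N'=N-\lfloor N/\ln N\rfloor$ observations. Let $\Omega$ be the set of continuous, nonincreasing, piecewise linear functions on $[0,\infty)$ with finitely many rational vertices, equal to $1$ near zero and to $0$ near infinity. Enumerate $\Omega$, starting with a function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
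$$\hat f_{\omega,n}=\Big[\sum_{j\ge0}\omega(j/n)\,\hat c_ju_j\Big]_0^{C_1},$$
where the brackets denote truncation of the values to $[0,C_1]$. Let $\omega$ run through the first $N$ elements of $\Omega$, and let $n\le N^{\ln N}$. Among these functions $F$, the estimator $f^*$ minimizes
$$\|F\|^2-\frac2{N-N'}\sum_{i>N'}F(X_i).$$

**Generalization.** For any doubling measure put
$$D_n=\int\min\Big(w_n,\frac nN\Big)d\nu,\qquad V=\{t:N\mu_M(t)\ge1\},\qquad a_N=\sup_{f\in W_{g,b}}\int_VP_Mf\,d\nu .$$
Under $g$, the expected number of observations within distance $1/M$ of $t$ is of order $N\mu_M(t)$. The following separation condition says that this number is mostly very large or very small.

(S) For every $R>1$, $\ \nu\{R^{-1}\le N\mu_M\le R\}\to0$.

**Theorem 3.** *Let $\mu$ be doubling.*

(i) *There are integers $n=n(N)$ with $D_n\asymp b_n$, and for any such integers*
$$\delta(W_{g,b})\asymp\delta(f^*,W_{g,b})\asymp b_n .$$

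(ii) *Under* (S), *both $\delta(W_{g,b})$ and $\delta(f^*,W_{g,b})$ equal $\Delta(a_N)+o(M/N)$.*

**Corollary 1.** *Let $\mu$ be doubling. Suppose that $\alpha(t)=\lim_n\ln\mu_n(t)/\ln(1/n)$ exists $\nu$-a.e. and that $\nu\{\alpha=2s+1\}=0$. Then* (S) *holds and*
$$\delta(W_{g,b})=\Delta\Big(\int_{\{\alpha<2s+1\}}g\,d\nu\Big)+o(M/N).$$

**Remark 2.** Formula (1) can fail even for a bounded weight. Fix $H>1$ and modify the construction of $\mu^{(\rho)}$: once an interval has mean density $\mu(I)/\nu(I)\ge H$, spread its mass uniformly. Then $d\mu=w\,d\nu$ with $w\le3\rho H$. Almost everywhere outside the stopped intervals, $w=0$ and $\alpha=2s_0+1$ by the law of large numbers. Inside them, $w\ge H$ and $\alpha=1$.

This measure is doubling. Indeed, adjacent intervals of one generation descend from adjacent siblings with comparable densities, and each of these densities is afterwards multiplied by $3\rho>1$ at every step until it reaches $H$. For $s<s_0$, Corollary 1 thus replaces $a_g$ by $\int_{\{w>0\}}g\,d\nu\le C_1/H$.

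We do not determine the exact constant in Theorem 1(iii), or when (S) fails.

## 3. Proof

### 3.1. Auxiliary results

Let $\mu$ be doubling. Iterating the definition gives a $d>0$ such that
$$\mu_m(t)\le C(n/m)^d(1+m|t-t'|)^d\mu_n(t'),\quad m\le n,\tag{3}$$
and hence
$$\int(1+n|t-t'|)^{-d-2}\mu(dt)\le C\mu_n(t').\tag{4}$$
Each half of an interval carries at least a fixed fraction of its mass. Therefore $\sup\mu_n\le Cn^{-\gamma}$ for some $\gamma\in(0,1]$.

Put $\|F\|_{(n)}^2=\int F^2w_n\,d\nu$, and let $A_nF(t)$ be the $\mu$-average of $F$ over $[t-1/n,t+1/n]$. Jensen's inequality and Fubini's theorem give $\|A_nF\|_{(n)}\le\|F\|$ and $\int w_n\,d\nu\asymp1$. By (3),
$$\|A_{Rn}F\|_{(n)}\le C_R\|F\|,\qquad R\ge1.\tag{5}$$

Let $\chi$ be an even smooth function supported in $[-1,1]$, with $\chi(0)=1$. The multiplier $\cos jt\mapsto\chi(j/n)\cos jt$ takes values in $\mathcal P_n$. Its kernel with respect to $\nu$ is $\frac12[k(t-t')+k(t+t')]$, where $k(t)=\sum_{j\in\mathbf Z}\chi(j/n)e^{ijt}$. By Poisson summation, the kernel and $n^{-1}$ times its derivative are bounded by
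$$C_r\,n(1+n|t-t'|)^{-r}\quad\text{for every }r.\tag{6}$$
By (3) and Schur's test, kernels obeying (6) define operators bounded in $\|\cdot\|_\infty$ and in $\|\cdot\|_{(n)}$, uniformly in $n$.

We fix two such multipliers. For $T_n$ we take $\chi=1$ on $[-\frac12,\frac12]$. For $U_n$ we take $\chi\ge0$ with nonnegative Fourier transform. The kernel of $U_n$ is symmetric and nonnegative, $U_n1=1$, and $U_n(t,t)\ge cn$. By (6) and (4),
$$\|F-U_nF\|_\infty\le\frac{C\operatorname{Lip}F}{n},\qquad \int U_n\mathbf I_E\,d\mu\le C\int_Ew_n\,d\nu .\tag{7}$$
We also use Bernstein's inequality $\operatorname{Lip}p\le n\|p\|_\infty$ for $p\in\mathcal P_n$.

For doubling weights the first lemma is due to Mastroianni and Totik [9]. We include a proof for measures.

**Lemma 1.** *For $p\in\mathcal P_n$ put $p^*(t)=\sup_{|t'-t|\le1/n}(|p(t')|+|p'(t')|/n)$. Uniformly in $n$ and $p$,*
$$\|p\|\asymp\|p\|_{(n)}\asymp\|p^*\|_{(n)},\qquad K_n\asymp1/\mu_n .$$
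*If the points $t_i$ are $1/n$-separated, then $\sum_ip(t_i)^2\mu_n(t_i)\le C\|p\|^2$.*

*Proof.* From $p=T_{2n}p$ and (6) we get $\|p^*\|_{(n)}\le C\|p\|_{(n)}$. Fubini's theorem gives $\|p\|\le C\|p^*\|_{(n)}$. Since $|p-A_{Rn}p|\le p^*/R$, (5) yields
$$\|p\|_{(n)}\le C_R\|p\|+CR^{-1}\|p\|_{(n)}.$$
A large $R$ completes the proof of the equivalence.

The last assertion follows because $p(t_i)^2\mu_n(t_i)\le C\int_{|t-t_i|\le1/n}(p^*)^2w_n\,d\nu$. As $K_n(t)=\sup_p p(t)^2/\|p\|^2$, it implies $K_n\le C/\mu_n$. The choice $p=U_n(\cdot,t)$ and (4) give the reverse inequality. ∎

**Lemma 2.** *Let $f\in W_b$ take values in $[\lambda_0,\lambda_1]\subset[0,C_1]$, and let $\eta>0$. For every $n$ there is $p\in\mathcal P_n$ with $\lambda_0-\eta\le p\le\lambda_1+\eta$ and $\|f-p\|^2\le C_\eta b_n$.*

*Proof.* Let $k$ be even. By Lemma 1 and Bernstein's inequality, for a large fixed $R$ the operator $B=T_k(I-A_{Rk})$ on $\mathcal P_k$ has norm at most $\frac12$ in both $\|\cdot\|_\infty$ and $\|\cdot\|_{(k)}$. By (5) and Lemma 1, $\Pi=(I-B)^{-1}T_kA_{Rk}$ is then bounded in $L_\infty(\mu)$ and in $L_2(\mu)$, uniformly in $k$. For $q\in\mathcal P_{k/2}$ we have $T_kA_{Rk}q=(I-B)q$, so $\Pi q=q$. Hence $\|\Pi f\|_\infty\le C$ and $\|f-\Pi f\|^2\le Cb_k$.

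Put $e=\Pi f-[\Pi f]_{\lambda_0}^{\lambda_1}$. Then $|e|\le|\Pi f-f|$ and $\operatorname{Lip}e\le Ck$. For an integer $R'$, the polynomial $p=\Pi f-U_{R'k}A_{R'k}e\in\mathcal P_{R'k}$ differs uniformly from $[\Pi f]_{\lambda_0}^{\lambda_1}$ by at most $C/R'$. Also $\|p-\Pi f\|\le C\|e\|$ by Lemma 1. Choose $R'$ with $C/R'\le\eta$ and take $k=2\lfloor n/(2R')\rfloor$. If $n<2R'$, take $p=1$. ∎

For a fixed function $\phi$ the next lemma is a known weak limit; see [17]. We need it on all scales much larger than $1/n$. The proof counts dimensions in the manner of Landau [8].

**Lemma 3.** *Let $\phi=\phi_n$ be uniformly bounded functions with $\operatorname{Lip}\phi_n=o(n)$. Let $\omega$ be Riemann integrable with compact support in $[0,\infty)$. Then, as $n\to\infty$,*
$$\frac1n\sum_j\omega(j/n)\int\phi\,u_j^2\,d\mu=\int_0^\infty\omega\,dy\int\phi\,d\nu+o(1).$$

*Proof.* By step-function approximation and rescaling, we may assume that $\omega=\mathbf I_{[0,1)}$ and $0\le\phi\le1$. It suffices to prove the inequality "$\ge$", since it can also be applied to $1-\phi$.

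Fix $\eta\in(0,\frac12)$. Put $l=\lfloor(1-\eta)n\rfloor$ and $t_i=\pi(i-\frac12)/l$ for $i=1,\dots,l$. The polynomials
$$\varphi_i(t)=\frac1l\Big(1+2\sum_{0<j<l}\cos jt\,\cos jt_i\Big)\frac{U_{n-l}(t,t_i)}{U_{n-l}(t_i,t_i)}$$
belong to $\mathcal P_n$. They satisfy $\varphi_i(t_i)=1$, $\varphi_i(t_k)=0$ for $k\ne i$, and $|\varphi_i(t)|\le C_\eta(1+n|t-t_i|)^{-d-3}$.

For $\lambda\in[0,1]$ let $Y$ be spanned by the $\varphi_i$ with $\phi(t_i)>\lambda+\eta$. For large $n$ we have $\dim Y\ge l\,\nu\{\phi>\lambda+2\eta\}$. The corresponding nodes are at distance at least $R_n/n$ from $\{\phi\le\lambda\}$, where $R_n\to\infty$ does not depend on $\lambda$. For $p\in Y$, the Cauchy–Schwarz inequality, (4) and Lemma 1 give
$$\int_{\phi\le\lambda}p^2d\mu\le C_\eta\sum_ip(t_i)^2\int_{\phi\le\lambda}|\varphi_i|\,d\mu\le\frac{C_\eta}{R_n}\|p\|^2 .$$
The function $K_n$ dominates the sum of squares of an orthonormal basis of $Y$. Hence
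$$\int_{\phi>\lambda}K_n\,d\mu\ge(1-C_\eta/R_n)\,l\,\nu\{\phi>\lambda+2\eta\}.$$
Integrate in $\lambda$, and let $n\to\infty$ and then $\eta\to0$. ∎

The lower bounds use the matrix van Trees inequality (see [6]) in the following form. Let $f_0$ be a density and $h_\xi=\sum_j\xi_jh_j$, where the $h_j$ are bounded and $\int h_j\,d\mu=0$. Let $\xi$ have a $C^1$ density with compact convex support and finite Fisher information matrix $\mathcal J$. Suppose that $f_0+h_\xi$ is bounded away from zero on this support. Then, for any estimator based on $N$ observations from $f_0+h_\xi$,
$$\mathbf E\|\hat f-f_0-h_\xi\|^2\ge\operatorname{tr}G(\mathcal I+\mathcal J)^{-1},\qquad G_{ij}=\int h_ih_j\,d\mu,\quad \mathcal I_{ij}=N\,\mathbf E\int\frac{h_ih_j}{f_0+h_\xi}\,d\mu .\tag{8}$$

The next prior is almost as effective in (8) as the standard Gaussian one. It makes $h_\xi$ uniformly small without any logarithmic condition on the pointwise variance.

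**Lemma 4.** *Let $h_j\in\mathcal P_n$ be linearly independent, with $\sum_jh_j^2\le\zeta^2$ and $0<\zeta\le\frac12$. There is a $C^1$ prior density with compact convex support such that:*

(a) *$\|h_\xi\|_\infty\le\pi\sqrt\zeta$ on its support;*

(b) *$\mathcal J=I+\mathcal J'$, where $\mathcal J'\ge0$ and $\operatorname{tr}\mathcal J'\le16\zeta n$;*

(c) *$\mathbf E\,\xi^\top B\xi\le\operatorname{tr}B$ and $\operatorname{Var}(\xi^\top B\xi)\le4\operatorname{tr}B^2$ for every matrix $B\ge0$.*

*Proof.* Let $t_i$ be the midpoints of the $4n$ equal parts of $[0,\pi]$. Bernstein's inequality gives $\|h_\xi\|_\infty\le2\max_i|h_\xi(t_i)|$. Write $\zeta^{-1/2}h_\xi(t_i)=e_i^\top\xi$, so that $|e_i|^2\le\zeta$. On the bounded polytope $\{\max_i|e_i^\top\xi|<\pi/2\}$ take the density
$$e^{-\Phi(\xi)}=\text{const}\cdot e^{-|\xi|^2/2}\prod_i\cos^2(e_i^\top\xi).$$
Then (a) holds, and $\nabla^2\Phi=I+2\sum_i\cos^{-2}(e_i^\top\xi)\,e_ie_i^\top$.

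The Brascamp–Lieb inequality [1] states that $\operatorname{Var}F\le\mathbf E|\nabla F|^2$ for any density $e^{-\Phi}$ on a convex domain with $\nabla^2\Phi\ge I$. For an even density it gives $\mathbf E\xi\xi^\top\le I$, and then (c).

Our density and its gradient vanish on the boundary, so integration by parts gives $\mathcal J=\mathbf E\nabla^2\Phi$. Let $\mathbf E_i$ refer to the density on the same polytope with the $i$th cosine factor removed. Applying the Brascamp–Lieb inequality to it, we get
$$\big(\mathbf E\cos^{-2}(e_i^\top\xi)\big)^{-1}=\mathbf E_i\cos^2(e_i^\top\xi)\ge1-\mathbf E_i(e_i^\top\xi)^2\ge1-\zeta\ge\tfrac12 .$$
This proves (b). ∎

Put $J=\lfloor\log_3M\rfloor$, and let $j_0$ be the largest $j$ with $b_{3^j}\ge\varepsilon_N$. Then $j_0\to\infty$, and $j_0<J$ for large $N$.

**Lemma 5.** *Uniformly in $f\in W_{g,b}$ and in measurable sets $E$,*
$$\int_E|P_Mf-g|\,d\nu\le C\sum_{j=j_0}^J\sup_E\big(b_{3^j}/w_{3^j}\big)^{1/2}+o(1).$$

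*Proof.* Splitting the Fourier series into blocks, write $P_M(f-g)=\sum_{j=j_0}^Jp_j$ with $p_j\in\mathcal P_{3^{j+1}}$ and $\|p_j\|^2\le4b_{3^j}$. For the first block this uses $\|f-g\|^2\le\varepsilon_N$. By Lemma 1, $\int_Ep_j^2\,d\nu\le C\sup_E(b_{3^j}/w_{3^j})$. It remains to recall that $P_Mg\to g$ uniformly. ∎

The last lemma is a standard hold-out bound; compare [18].

**Lemma 6.** *Uniformly in densities $f\le C_1$, with the minimum taken over the candidates for $f^*$,*
$$\mathbf E\|f^*-f\|^2\le(1+o(1))\min_{\omega,n}\mathbf E\|\hat f_{\omega,n}-f\|^2+O(N^{-1}\ln^4N).$$

*Proof.* Condition on the first $N'$ observations, and let $F_0$ be the candidate nearest to $f$. For a candidate $F$, the variable $(F-F_0)(X_N)$ is bounded by $C_1$ and has variance at most $C_1\|F-F_0\|^2$. There are $\exp O(\ln^2N)$ candidates. By Bernstein's exponential inequality, with probability at least $1-e^{-y}$ all the centred hold-out means of $F-F_0$ are at most
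$$\eta\|F-F_0\|^2+\frac{C(y+\ln^2N)}{\eta(N-N')},\qquad \eta=\frac1{\ln N}.$$
By definition, $\|f^*-f\|^2-\|F_0-f\|^2$ is at most twice this centred mean for $F=f^*$. Use $\|f^*-F_0\|^2\le2\|f^*-f\|^2+2\|F_0-f\|^2$ and integrate in $y$. ∎

### 3.2. Proof of the main results

Since $g\in W_b^\circ$ and $C_1>1$, there is $\tau_0\in(0,1)$ with
$$\tau_0\le g\le C_1-\tau_0,\qquad \|g-P_kg\|\le(1-\tau_0)\sqrt{b_k}\quad(k\ge1).\tag{9}$$

**Proof of Theorem 3(i).** Put $t_i=\pi(i-\frac12)/n$ and $m_i=\mu_n(t_i)$ for $i\le n$. By (3),
$$D_n\asymp\sum_i\min(m_i,1/N)\asymp\int\min\big(1,(N\mu_n)^{-1}\big)\,d\mu .\tag{10}$$
Moreover, $c\min(1,n^\gamma/N)\le D_n\le n/N$ and $D_{2n}\le2D_n$. Hence the least power of two with $D_n\ge b_n$ satisfies $D_n\asymp b_n$. For any $n$ with $D_n\asymp b_n$, the same bounds give $n\ge cM$ and $b_n\ge cM^\gamma/N$. In particular $n\le N^{\ln N}$, $b_n=o(\varepsilon_N)$, and the remainder in Lemma 6 is $o(b_n)$.

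Let $\omega$ be the first element of $\Omega$. Before truncation, $\hat f_{\omega,n}$ has integrated squared bias at most $b_n$ and pointwise variance at most $C_1K_{2n}/N'\le C/(N\mu_n)$. Truncation does not increase the pointwise error and bounds it by $C_1$. By (10) the risk is at most $b_n+CD_n$. Lemma 6 gives the upper bound.

For the lower bound put $\varphi_i=U_n(\cdot,t_i)/n$. Then $\sum_i\varphi_i\le C$, $\int\varphi_i\,d\mu\le Cm_i$ and $\|\varphi_i\|^2\asymp m_i$, while $\max_im_i\to0$. Define
$$h_i=\min\big(1,(Nm_i)^{-1/2}\big)\Big(\varphi_i-\int\varphi_i\,d\mu\Big).$$
We have $\operatorname{tr}G\asymp D_n$, $\|h_\xi\|_\infty\le C\max_i|\xi_i|$ and $\|h_\xi\|^2\le C\sum_i\xi_i^2\min(m_i,1/N)$. Let the $\xi_i$ be independent with density $\eta^{-1}\cos^2(\pi y/(2\eta))$ on $[-\eta,\eta]$.

For a small fixed $\eta$, (9) and $h_\xi\in\mathcal P_n$ show that $g+h_\xi\in W_{g,b}$ and $g+h_\xi\ge\tau_0/2$. Then $\mathcal I\le CNG\le CI$ and $\mathcal J=\pi^2\eta^{-2}I$. By (8), $\delta(W_{g,b})\ge cD_n$. ∎

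**Proof of Theorem 3(ii).**

*Step 1: a cut-off.* By (S) we can choose $\Lambda=\Lambda_N\to\infty$ so slowly that
$$\nu\{\Lambda^{-1}\le N\mu_M\le\Lambda\}\le\Lambda^{-2},\qquad \Lambda\le\min(M,N\varepsilon_N/M).$$
Put $m=\lfloor M/\ln\Lambda\rfloor$ and $L=M/m$. Then $L\to\infty$, every power of $L$ is $o(\Lambda)$, and $b_m\asymp L^{2s}M/N=o(\varepsilon_N)$.

Suppose that $p\in\mathcal P_M$ and $\|f-p\|^2=O(b_m)$. By Lemma 1,
$$\Big(\int_V|P_Mf-p|\,d\nu\Big)^2\le\|P_M(f-p)\|_{(M)}^2\int_V\frac{d\nu}{w_M}=O\Big(\frac{b_mN}{M\Lambda}\Big)=o(1).\tag{11}$$
Together with Lemma 2, in which $\eta$ is arbitrary, this gives, uniformly in $f\in W_b$ and $E\subset V$,
$$-o(1)\le\int_EP_Mf\,d\nu\le C_1\nu(E)+o(1).\tag{12}$$
Thus $a_N$ is bounded. It is nonnegative for large $N$, because $P_Mg>0$. Passing to subsequences, we may assume that $a_N\to a$ and that the two risks, divided by $M/N$, have limits in $[0,\infty]$.

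Let $V^+=\{N\mu_M\ge\Lambda\}$ and $\psi=U_m\mathbf I_{V^+}\in\mathcal P_m$, so that $0\le\psi\le1$. We claim that
$$\int(1-\psi)\,d\mu=o(M/N),\qquad \psi\le CL^d\Lambda^{-1}N\mu_M,\qquad \int|\psi-\mathbf I_V|\,d\nu\to0 .\tag{13}$$
By (7) and (3), the first integral is at most $CL^d\int_{(V^+)^c}w_M\,d\nu\le CL^dM/(N\Lambda)$. For $t'\in V^+$, (3) gives
$$1\le CL^d(1+m|t-t'|)^d\,\Lambda^{-1}N\mu_M(t).$$
Integrating this against $U_m(t,t')$ over $V^+$ proves the second claim. In particular $\psi\to0$ uniformly outside $V$. Since $\int\psi\,d\nu=\nu(V^+)=\nu(V)+o(1)$, the third claim follows.

*Step 2: the upper bound.* Fix $\omega\in\Omega$ and put $\omega_j=\omega(j/M)$. These weights vanish for $j\ge n$, with some $n\asymp M$. Write $F_{ij}=\int Fu_iu_j\,d\mu$, and let $c_j$ be the Fourier coefficients of $f\in W_{g,b}$. Splitting the loss with the weights $\psi$ and $1-\psi$, we obtain
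$$\mathbf E\|\hat f_{\omega,M}-f\|^2\le\sum_j(1-\omega_j)^2c_j^2+\frac1{N'}\sum_{i,j}\omega_i\omega_j\psi_{ij}f_{ij}+C_1^2\int(1-\psi)\,d\mu .$$
By Abel summation the first sum is at most
$$\sum_{j\ge1}(1-\omega_j)^2(b_j-b_{j+1})\sim\frac MN\int(1-\omega)^2\sigma\,dy.$$

In the second sum $\psi_{ij}=0$ for $|i-j|\ge m$. Parseval's identity gives $\sum_j\psi_{ij}f_{ij}=\int\psi fu_i^2\,d\mu$ and $\sum_j|\psi_{ij}f_{ij}|\le C_1$. As $\omega$ is Lipschitz, the double sum equals $\sum_i\omega_i^2\int\psi fu_i^2\,d\mu+O(m)$.

Replace $f$ here by the polynomial $p\in\mathcal P_m$ of Lemma 2 with $\eta=1$. By (13) and Lemma 1, the error is at most
$$\int|f-p|\,\psi K_n\,d\mu\le\|f-p\|\,\big(n\sup\psi K_n\big)^{1/2}=O\big(L^{s+d/2}\Lambda^{-1/2}M\big)=o(M).$$
The function $\psi p$ is bounded and has Lipschitz constant $O(m)$, so Lemma 3 applies. Also $\int\psi p\,d\nu\le a+o(1)$ by (11) and (13). Therefore
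$$\delta(\hat f_{\omega,M},W_{g,b})\le\frac MN\Big(\int\big[(1-\omega)^2\sigma+a\omega^2\big]dy+o(1)\Big).$$
The infimum of the integral over $\Omega$ is $\int a\sigma/(a+\sigma)\,dy$, approached as $\omega$ approximates $\sigma/(a+\sigma)$. Lemma 6 gives the upper bound for $f^*$.

*Step 3: a centre of low degree.* For the lower bound we may assume $a>0$. Fix $\eta\in(0,1)$ and put $\tau=\eta\tau_0$. Choose $f\in W_{g,b}$ with $\int_VP_Mf\,d\nu\to a$, and put $f_1=(1-\eta)f+\eta g$. Then $f_1$ satisfies (9) with $\tau$ in place of $\tau_0$, and $\|f_1-g\|\le(1-\eta)\sqrt{\varepsilon_N}$.

Lemma 2 gives $p_r\in\mathcal P_{2^rm}$ with values in $[3\tau/4,\,C_1-3\tau/4]$ and $\|f_1-p_r\|^2\le C_\eta b_{2^rm}$. A single $p_r$ might violate the smoothness constraints, so we average: $\bar p=R^{-1}\sum_{r=1}^Rp_r$. Only the terms with $2^rm>k$ contribute to $\bar p-P_k\bar p$. Hence
$$\|\bar p-P_k\bar p\|\le(1-\tau)\sqrt{b_k}+\frac{C_\eta}R\sum_{r:\,2^rm>k}\sqrt{b_{2^rm}}\le\Big(1-\tau+\frac{C_\eta}R\Big)\sqrt{b_k}.$$
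Fix $R$ with $C_\eta/R\le\tau/2$, and put $f_0=\bar p+1-\int\bar p\,d\mu\in\mathcal P_{2^Rm}$. Then $\|f_0-f_1\|^2=O(b_m)$. For large $N$,
$$\frac\tau2\le f_0\le C_1-\frac\tau2,\quad \|f_0-P_kf_0\|\le\Big(1-\frac\tau2\Big)\sqrt{b_k},\quad \|f_0-g\|\le\Big(1-\frac\tau2\Big)\sqrt{\varepsilon_N}.\tag{14}$$
By (11), along a further subsequence $\int_Vf_0\,d\nu\to\bar a\ge(1-\eta)a$.

*Step 4: the perturbation.* Put $m'=\lfloor\sqrt{mM}\rfloor$ and $\phi=\psi\cdot U_{m'}\sqrt{f_0}$. This polynomial has degree $o(M)$. Since $\operatorname{Lip}\sqrt{f_0}=O(m)$, (7) and (13) give
$$\phi^2=(1+o(1))\,\psi^2f_0\ \text{ uniformly},\qquad \int\phi^2d\nu\to\bar a .\tag{15}$$
Let $v\ge0$ be continuous, with compact support in an interval $(y_0,y_1)$, $0<y_0<y_1<\infty$, and with $\bar av^2\le(1-\eta)\sigma$. For the indices $j$ with $v_j=v(j/M)>0$ put
$$h_j=N^{-1/2}v_j\,\phi\,u_j .$$
For large $N$ these functions are linearly independent and lie in $\mathcal P_n$, $n=\lceil y_1M\rceil$. They are orthogonal to $\mathcal P_{k_0}$, $k_0=\lceil y_0M\rceil$, and in particular have mean zero. By (13) and Lemma 1, $\sum_jh_j^2=O(\psi K_n/N)\to0$ uniformly. Give $\xi$ the prior of Lemma 4, with $\zeta\to0$. Note that $G$ has operator norm $O(1/N)$.

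Fix $y>0$ and let $k=\lceil yM\rceil$. The quadratic form $\|h_\xi-P_kh_\xi\|^2$ has norm $O(1/N)$. By Lemma 3, its trace is at most
$$\sum_{j\ge k-\deg\phi}\|h_j\|^2=\frac MN\Big(\bar a\int_y^\infty v^2+o(1)\Big)\le(1-\eta+o(1))\,b_k .$$
By Lemma 4(c), this bounds its mean, and its variance is $O(M/N^2)=o(b_k^2)$. Apply Chebyshev's inequality at the points $y$ of a sufficiently fine finite partition of $[y_0,y_1]$, and use monotonicity in $k$. It follows that the event
$$\mathcal E=\{\|h_\xi-P_kh_\xi\|^2\le b_k\ \text{ for all }k\ge1\}$$
has probability tending to one.

On $\mathcal E$ we have $\|h_\xi\|^2\le b_{k_0}=O(M/N)$, which is both $o(b_{2^Rm})$ and $o(\varepsilon_N)$. Hence $f_0+h_\xi\in W_{g,b}$ on $\mathcal E$. Indeed, the constraints with $k<2^Rm$, the radius and the pointwise bounds follow from (14) and Lemma 4(a). For $k\ge2^Rm$ the remainder of $f_0$ vanishes.

*Step 5: the lower bound.* Replace an arbitrary estimator by its projection onto the ball $\|F-f_0\|^2\le b_{k_0}$. This does not increase the loss on $\mathcal E$. By Lemma 4(c), $\mathbf E\|h_\xi\|^4=O(M^2/N^2)$, so the complement of $\mathcal E$ contributes $o(M/N)$ to the Bayes risk. Thus (8) gives
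$$\delta(W_{g,b})\ge\operatorname{tr}G(\mathcal I+\mathcal J)^{-1}-o(M/N).$$

By (15), $\phi^2/(f_0+h_\xi)\le1+o(1)$ uniformly. Hence
$$\mathcal I+\mathcal J\le\Gamma+\mathcal J',\qquad \Gamma=\operatorname{diag}\big(1+(1+o(1))v_j^2\big).$$
We have $(\Gamma+\mathcal J')^{-1}\ge\Gamma^{-1}-\Gamma^{-1}\mathcal J'\Gamma^{-1}$ and $\operatorname{tr}\mathcal J'=o(M)$. By Lemma 3,
$$\delta(W_{g,b})\ge\sum_j\frac{\|h_j\|^2}{1+v_j^2}-o\Big(\frac MN\Big)=\frac MN\Big(\bar a\int\frac{v^2}{1+v^2}\,dy+o(1)\Big).$$
As $v^2$ increases to $(1-\eta)\sigma/\bar a$, the main term in parentheses tends to a limit not less than $(1-\eta)\int a\sigma/(a+\sigma)\,dy$. Letting $\eta\to0$ finishes the proof. ∎

**Proof of Corollary 1.** We have $N\mu_M\to\infty$ on $E_0=\{\alpha<2s+1\}$, and $N\mu_M\to0$ almost everywhere outside $E_0$. So (S) holds and $\nu(V\triangle E_0)\to0$.

By Egorov's theorem there is a set $E\subset E_0$, with $\nu(E_0\setminus E)$ arbitrarily small, on which $w_n/b_n\ge n^\eta$ for some $\eta>0$ and all large $n$. Lemma 5 on $E$ and (12) on $V\setminus E$ show that $a_N\to\int_{E_0}g\,d\nu$. Theorem 3(ii) now applies. ∎

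**Proof of Theorem 1.** Let $I_j(t)$ be the triadic interval of generation $j$ containing $t$, so that $\mu_{3^j}(t)\asymp\mu(I_j(t))$. Under $\nu$, the sequence
$$S_j=\ln\big(3^{j(2s_0+1)}\mu(I_j)\big)$$
is a random walk with bounded, centred, nondegenerate i.i.d. steps. By the law of large numbers, $\alpha=2s_0+1$ almost everywhere. Part (i) follows from Corollary 1.

*Part (ii).* For $s=s_0$ we have, uniformly in $t$ and $j$,
$$w_{3^j}/b_{3^j}\asymp e^{S_j},\qquad N\mu_M\asymp e^{S_J}.\tag{16}$$
Also $j_0/J\to\theta$. The central limit theorem gives (S) and $\nu(V)\to\frac12$. By Theorem 3(ii), it remains to show that $a_N$ tends to the argument of $\Delta$ in (2).

By Donsker's theorem the normalized walk $(S_j)_{j\le J}$ converges to a Brownian motion $B$ on $[0,1]$. The limit is the same after conditioning on any fixed number of initial ternary digits. Since $g$ is continuous, its integral over each event considered below tends to $a_g$ times the limiting probability.

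Lévy's arcsine law (see [10]) states that $B$ has no zero in $[\theta,1]$ with probability $\frac2\pi\arcsin\sqrt\theta$. By symmetry,
$$\mathbf P\Big\{\min_{[\theta,1]}B>0\Big\}=\frac{\arcsin\sqrt\theta}\pi,\qquad \mathbf P\Big\{B_1>0,\ \min_{[\theta,1]}B<0\Big\}=\frac{\arccos\sqrt\theta}\pi .\tag{17}$$

Put $E=\{S_j\ge J^{1/4}\text{ for all }j_0\le j\le J\}$. For large $N$ we have $E\subset V$. The measure $\nu(E)$ tends to the first probability in (17); for $\theta=0$ this follows by comparison with small positive $\theta$. By Lemma 5 and (16), $\int_E|P_Mf-g|\,d\nu\to0$ uniformly on $W_{g,b}$. Using (12) on $V\setminus E$, we get
$$a_N\le\int_Eg\,d\nu+C_1\nu(V\setminus E)+o(1)\longrightarrow\frac{a_g\arcsin\sqrt\theta+C_1\arccos\sqrt\theta}\pi .$$

If $\theta=1$, the choice $f=g$ gives the reverse inequality. Let $\theta<1$. We shall raise the density almost to $C_1$ where the walk is very negative at some time after $\theta J$.

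Fix $\theta<\theta_1<\dots<\theta_R<1$ and $\eta\in(0,\tau_0/2)$. Put
$$j_r=\lfloor\theta_rJ\rfloor,\qquad n_r=3^{j_r},\qquad F_r=\{S_{j_r}\le-J^{1/4}\},\qquad \psi_r=U_{Jn_r}\mathbf I_{F_r}.$$
The set $F_r$ consists of at most $n_r$ intervals, so (6) gives $\int|\psi_r-\mathbf I_{F_r}|\,d\nu\le C/J$. By (7), (16) and the inequality $w_{Jn}\le Jw_n$,
$$\|\psi_r\|^2\le\int\psi_r\,d\mu\le CJe^{-J^{1/4}}b_{n_r}.\tag{18}$$
Put $\Psi_r=\psi_r\prod_{l<r}(1-\psi_l)$ and $\Psi=\sum_r\Psi_r=1-\prod_r(1-\psi_r)$. Then $0\le\Psi\le1$, and $\int|\Psi-\mathbf I_F|\,d\nu\to0$ for $F=\bigcup_rF_r$. Fix a polynomial $q$ with $C_1-g-2\eta\le q\le C_1-g-\eta$, and define
$$f=g+q\Psi-\int q\Psi\,d\mu .$$

For large $N$ this is a density bounded by $C_1$. The polynomial $q\Psi_r$ has degree $O(Jn_r)=o(M)$. By (18), its squared norm is $o(b_k)$ uniformly in $k$ not exceeding its degree. So (9) shows that $f\in W_b$. Since $\theta_1>\theta$, also $\|f-g\|^2=o(b_{n_1})=o(\varepsilon_N)$. Thus $f\in W_{g,b}$, and $P_Mf-f\to0$ uniformly. Consequently
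$$\liminf a_N\ge\frac{a_g}2+(C_1-a_g-2\eta)\,\mathbf P\Big\{B_1>0,\ \min_rB_{\theta_r}<0\Big\}.$$
Let $\eta\to0$ and let the points $\theta_r$ become dense in $(\theta,1)$. By (17) and $\arcsin\sqrt\theta+\arccos\sqrt\theta=\pi/2$, the two bounds agree.

*Part (iii).* The function $\Theta(z)=2s+\ell(z)+(1-z)\ell'(z)$ has derivative $(1-z)\ell''(z)>0$ on $[0,1)$. Its endpoint values are $\Theta(0)=2(s-s_0)<0$ and $\Theta(1)=2s>0$. So the root $z$ exists and is unique. The derivative of $(1-z)/(2s+\ell(z))$ has the sign of $-\Theta$, which proves the inequality between the exponents.

Choose $n=3^j$ with $n^{2s+\ell(z)}\asymp N^{1-z}\sqrt{\ln N}$. Draw a triadic interval $I$ of generation $j$ with probability $\mu(I)^zn^{-\ell(z)}$, and put $Z=\ln(N\mu(I))$. By (10),
$$D_n\asymp\sum_I\min(\mu(I),1/N)=N^{z-1}n^{\ell(z)}\,\mathbf E\min\big(e^{(1-z)Z},e^{-zZ}\big).$$
Up to a shift, $Z$ is a fixed nonzero multiple of a binomial variable with $j$ trials and a fixed success probability in $(0,1)$. Since $\Theta(z)=0$, its mean is
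$$\ln N+\ell'(z)\ln n=O(\ln\ln N)=o(\sqrt j).$$
By the de Moivre–Laplace local theorem, all atoms of $Z$ are $O(j^{-1/2})$, and the atom nearest to zero is of exactly this order. The expectation is therefore of order $j^{-1/2}$, and so $D_n\asymp n^{-2s}$. Theorem 3(i) completes the proof. ∎

**Proof of Theorem 2.** In cases (i) and (ii) of Theorem 1, condition (S) holds and $a_N$ has a positive limit. Hence part (i) follows from Theorem 3.

For part (ii) put $h(t)=\cos2Mt$. The operator $T_{2M}$ annihilates $h$ and preserves $\mathcal P_M$, so $h=(I-T_{2M})(h-P_Mh)$. By Lemma 1, $\|h-P_Mh\|\ge c\|h\|$. Also $\|h\|\ge c$, because $h^*\ge\frac23$ when $h$ is regarded as an element of $\mathcal P_{3M}$.

For a small fixed $\eta$ and large $N$, both functions
$$f=g\pm\eta\sqrt{b_M}\Big(h-\int h\,d\mu\Big)$$
belong to $W_{g,b}$ and exceed $\tau_0/2$. For one of the signs, $\|f-P_Mf\|^2\ge c\eta^2b_M$. Under this density $\operatorname{Var}u_j(X_1)\ge\tau_0/2$ for every $j\ge1$. Conditionally on the weights and the indices of the subsample, the risk of a projective-type estimator is therefore at least
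$$\omega_M^2\,\frac{\tau_0M}{2N}+(1-\omega_M)^2\,c\eta^2b_M\ge c\,\frac MN .$$
Since $M/N\asymp N^{-2s/(2s+1)}$, the theorem is proved. ∎
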